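# Alternating versus Averaged Resolvents: How Much Faster Can Either Anchored Method Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare, on one and the same problem, two strongly convergent methods for finding a common zero of two maximal monotone operators in a Hilbert space. Boikanyo's method alternates the resolvents, and the method of Hu and Liu averages them. Both are run without errors, with constant resolvent and relaxation parameters, and with anchor weights $1/(n+1)$. If either method has error $O(n^{-s})$, $0<s\le1$, then the other has error $O(n^{-\psi})$, where $\psi$ is $\min\{s,1/2\}$, $s/2$ or $s/(4-2s)$, according to an explicit relation between the parameters. In infinite dimension, we construct examples showing that these exponents are optimal, in both directions and for every choice of the constant parameters. For matched parameters, the two sequences stay within $O(n^{-1/2})$ of each other after a linear change of time.

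## 1. Introduction

A point common to two closed convex subsets of a real Hilbert space $H$ can be sought either by applying the two projections in turn or by averaging them. Alternating projections converge weakly [1], but not always in norm [2]. Since a projection is the resolvent of a normal cone, both procedures extend to the problem

$$\text{find } x\in F:=A^{-1}(0)\cap B^{-1}(0), \tag{1.1}$$

where $A$ and $B$ are maximal monotone and $F\ne\emptyset$. We write $J^A_\beta:=(I+\beta A)^{-1}$.

Strong convergence is obtained by adding an anchor $u\in H$. For two operators, the averaged method of Hu and Liu [3] reads

$$x_{n+1}=\alpha_nu+\delta_nx_n+\gamma_n\big(a_0I+a_1J^A_{r_n}+a_2J^B_{r_n}\big)x_n, \tag{1.2}$$

and the exact form of the alternating method of Boikanyo [4] is

$$v_{2n+1}=\alpha_nu+\delta_nv_{2n}+\gamma_nJ^A_{\beta_n}v_{2n},\qquad v_{2n}=J^B_{\mu_n}\big(\lambda_nu+(1-\lambda_n)v_{2n-1}\big). \tag{1.3}$$

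All the combinations are convex. Under suitable conditions, both methods converge to the point $p:=P_Fu$ of $F$ nearest to $u$. The motivation given in [4] for alternating is economy: a step uses one resolvent instead of two. This count leaves open how many steps each method needs. Our purpose is to determine how large the gain from alternating can be, and how large the loss.

For two subspaces and no anchor, the comparison is well understood. If $c$ is the cosine of the Friedrichs angle, the worst-case contraction factors are $c^2$ for alternating projections [5] and $(1+c)/2$ for averaged projections [6]. The ratio of their logarithms tends to $4$ as $c\to1$. Reich and Zalas [7] compared individual orbits in Euclidean spaces and showed that averaging wins for some starting points. For general operators, Wang and Bauschke [8] related the fixed points of an average of two resolvents to those of compositions of rescaled resolvents. For anchored methods, there are metastability bounds for alternating resolvents [9] and rates for projection methods under Hölder error bounds [10]. We know of no earlier sharp comparison of the speeds of (1.2) and (1.3) on a given nonlinear problem.

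With constant parameters and the standard anchor weights, both methods take the form

$$x_1=u,\qquad (n+1)x_{n+1}=u+nTx_n\quad\text{for } n=1,2,\dots \tag{1.4}$$

(see Remark 2.2), where $T$ is one of the maps

$$T_{\rm alt}=\big((1-\theta)I+\theta J^A_\beta\big)J^B_\mu,\qquad T_{\rm av}=(1-c_1-c_2)I+c_1J^A_r+c_2J^B_r. \tag{1.5}$$

Here $\beta,\mu,r,c_1,c_2>0$, $0<\theta\le1$ and $c_1+c_2\le1$. Either map costs two resolvents. To each method we attach a *signature* $\sigma=(\sigma_A,\sigma_B)$ and a *time constant* $\kappa$:

$$\sigma_{\rm alt}=\Big(\beta,\frac\mu\theta\Big),\quad \kappa_{\rm alt}=\frac1\theta,\qquad \sigma_{\rm av}=r(c_1+c_2)\Big(\frac1{c_2},\frac1{c_1}\Big),\quad \kappa_{\rm av}=\frac1{c_1}+\frac1{c_2}. \tag{1.6}$$

For $\theta=1$, equality of the signatures is the rescaling found in [8].

We say that $(x_n)$ *has rate $s$* if $\sup_n n^s\|x_n-p\|<\infty$. We prove that if either method has rate $s\in(0,1]$, then the other has the rate $\psi$ given in Table 1. No error bound or other regularity is assumed.

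**Table 1.** The exponent $\psi$.

| $A$ and $B$ | Equal signatures | Proportional, unequal | Not proportional |
|---|---|---|---|
| Normal cones | $\min\{s,1/2\}$ | $\min\{s,1/2\}$ | $\min\{s,1/2\}$ |
| Subdifferentials | $\min\{s,1/2\}$ | $s/2$ | $s/2$ |
| Maximal monotone | $\min\{s,1/2\}$ | $s/2$ | $s/(4-2s)$ |

When $\dim H=\infty$, every entry is optimal in both directions. Thus, if one method reaches accuracy $\varepsilon$ after $O(\varepsilon^{-k})$ steps and retains it, the best exponent that can be guaranteed for the other is $\max\{k,2\}$, $2k$ or $4k-2$. For equal signatures we prove more: the two methods follow the same path up to $O(n^{-1/2})$, at speeds inversely proportional to their time constants.

## 2. Preliminary Results

We use the following standard facts [11]. Resolvents of maximal monotone operators are everywhere defined and firmly nonexpansive. Every monotone subset of $H\times H$ has a maximal monotone extension. Subdifferentials of proper lower semicontinuous convex functions, and in particular normal cones of nonempty closed convex sets, are maximal monotone.

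*Notations.* From now on, $T$ is **either** map in (1.5), and a prime marks the objects belonging to the **other** one. We put $G:=I-T$. The positive constants $C,c$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on the parameters in (1.5) and on $s$.

**Lemma 2.1** (Wittmann [12], Lieder [13]). *Let $T:H\to H$ be nonexpansive with a fixed point $q$. Then the sequence (1.4) converges strongly to $P_{\operatorname{Fix}T}u$, and $\|x_n-Tx_n\|\le2\|u-q\|/n$.*

**Remark 2.2.** Taking $\alpha_n=1/(n+1)$, $\gamma_n=\gamma(1-\alpha_n)$ and $r_n=r$ in (1.2) gives the recursion (1.4) for $T_{\rm av}$, with $c_i=\gamma a_i$. In (1.3), take $\beta_n=\beta$, $\mu_n=\mu$, $\gamma_n=\theta(1-\alpha_n)$, and any anchor weights with $(1-\alpha_n)(1-\lambda_{n+1})=n/(n+1)$. Then $x_n:=\lambda_nu+(1-\lambda_n)v_{2n-1}$ obeys (1.4) for $T_{\rm alt}$. Since $n\|x_n-v_{2n-1}\|$ is bounded and $\|v_{2n}-p\|\le\|x_n-p\|$, the sequences $(x_n)$ and $(v_n)$ have the same rates $s\le1$.

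Replacing $x_1=u$ by another starting point moves $x_n$ by at most $\|x_1-u\|/n$, which does not affect these rates. Rates $s>1$ occur in (1.4) only if $u\in F$, because $\|u-p\|\le(n+1)\|x_{n+1}-p\|+n\|x_n-p\|$.

To treat the two methods together, we introduce the following constants.

| | $w_A$ | $w_B$ | $k_A$ | $k_B$ | $\ell$ |
|---|---|---|---|---|---|
| $T_{\rm alt}$ | $\theta\beta$ | $\mu$ | $1/\theta$ | $0$ | $1$ |
| $T_{\rm av}$ | $c_1r$ | $c_2r$ | $1/c_1$ | $1/c_2$ | $1/c_2$ |

In both cases $\kappa=k_A+k_B\ge1$ and $\sigma=\kappa(w_A,w_B)$. A *state* is a quadruple $(a,f,b,g)$ such that

$$f\in w_AAa,\qquad g\in w_BBb,\qquad a+k_Af=b+k_Bg. \tag{2.1}$$

**Lemma 2.3.** *The map $(a,f,b,g)\mapsto x:=b+\ell g$ is a bijection from the states onto $H$, and $Gx=f+g$. If $\Delta$ denotes the difference between two states, then*

$$\|\Delta Tx\|^2\le\|\Delta x\|^2-\|\Delta f\|^2-\|\Delta g\|^2-2\langle\Delta f,\Delta a\rangle-2\langle\Delta g,\Delta b\rangle. \tag{2.2}$$

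*In particular, $T$ is nonexpansive and $\operatorname{Fix}T=F$.*

*Proof.* For $T_{\rm alt}$, the relations mean that $b=J^B_\mu x$, $g=x-b$, $a=J^A_\beta b$ and $f=\theta(b-a)$. Hence $Tx=b-f$. Expanding $\|\Delta b+\Delta g\|^2$ and $\|\Delta b-\Delta f\|^2$, and using $\Delta b=\Delta a+\Delta f/\theta$, we get (2.2).

For $T_{\rm av}$, they mean that $a=J^A_rx$, $b=J^B_rx$, $f=c_1(x-a)$ and $g=c_2(x-b)$. Expand $\|\Delta x-\Delta f-\Delta g\|^2$ and use

$$\|\Delta f+\Delta g\|^2\le\|\Delta f\|^2/c_1+\|\Delta g\|^2/c_2.$$

Finally, the state of $q\in F$ is $(q,0,q,0)$. Comparing it with the state of a fixed point $x$ in (2.2) gives $f=g=0$, so that $x\in F$. □

Suppose that $0\in F$, and set $R:=\|u\|$ and

$$D(x):=\|f\|^2+\|g\|^2+2\langle f,a\rangle+2\langle g,b\rangle.$$

All four terms are nonnegative, and

$$\|Tx\|^2\le\|x\|^2-D(x),\qquad \|x-a\|+\|x-b\|\le C\sqrt{D(x)}. \tag{2.3}$$

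We denote the state of $x_n$ by $(a_n,f_n,b_n,g_n)$.

**Lemma 2.4.** *If $0\in F$, then $\|x_n\|\le R$, $\|Gx_n\|\le2R/n$, $\|g_n\|\le2R/\sqrt n$, $\|g_{n+1}-g_n\|\le4R/n$, and*

$$\sum_{k=1}^nk\|g_{k+1}-g_k\|\le CR\sqrt n. \tag{2.4}$$

*Proof.* The first bound follows by induction and the second from Lemma 2.1. By (2.3), $D(x_n)\le2R\|Gx_n\|$, which gives the third.

The increment $d_n:=x_{n+1}-x_n=(u-x_n-nGx_n)/(n+1)$ has norm at most $4R/n$, so (2.2) gives the fourth. Moreover,

$$d_{n+1}=\frac{n+1}{n+2}(Tx_{n+1}-Tx_n)+\frac{Tx_n-u}{(n+1)(n+2)}.$$

Using (2.2) again, we obtain

$$\|d_{n+1}\|^2\le\|d_n\|^2-\|g_{n+1}-g_n\|^2+20R^2/n^3.$$

Thus $\sum_{k\ge n}\|g_{k+1}-g_k\|^2\le CR^2/n^2$. By the Cauchy–Schwarz inequality, the indices $2^j\le k<2^{j+1}$ contribute at most $CR2^{j/2}$ to (2.4). Summing over $j$ completes the proof. □

The last lemma lets us control an orbit while knowing only a small part of the graphs of $A$ and $B$. The *intercept* of an affine map $\nu\mapsto z+\nu\eta$ is $z$.

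**Lemma 2.5.** *Let $(x_n)$ be given by (1.4).*

(a) *Let $\xi:[0,1]\to H$ be continuous and piecewise affine, with $G\xi(\nu)=\nu u$. Suppose that $\xi$ is linear on $[0,1/t_0]$, where $t_0\ge1$, and that its other pieces have intercepts of norm at most $L$. Then*

$$n\|x_n\|\le\|u\|+2\|\xi(1)\|+2L\min\{n,t_0\}\quad\text{for all }n.$$

(b) *Let $z,\eta\in H$ and an integer $N\ge1$ satisfy $\|\eta\|\le N\|z\|/8$ and*

$$\|z-u+nG(z+\eta/n)\|\le\|z\|/4\quad\text{for }N\le n<2N.$$

*Then $\max\{\|x_N\|,\|x_{2N}\|\}\ge\|z\|/6$.*

*Proof.* For any sequence $(\xi_n)$, nonexpansiveness gives

$$(n+1)\|x_{n+1}-\xi_{n+1}\|\le n\|x_n-\xi_n\|+\|(n+1)\xi_{n+1}-n\xi_n-u+nG\xi_n\|. \tag{2.5}$$

(a) Take $\xi_n=\xi(1/n)$ and put $\Xi(t):=t\xi(1/t)$. The last term of (2.5) equals $\|\Xi(n+1)-\Xi(n)\|$. On each piece, the derivative of $\Xi$ is the intercept, so the length of $\Xi$ on $[1,n]$ is at most $L\min\{n,t_0\}$. Summing (2.5) bounds $\|nx_n-\Xi(n)\|$ by $\|u-\xi(1)\|$ plus this length. Also, $\|\Xi(n)\|$ is at most $\|\xi(1)\|$ plus this length.

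(b) Take $\xi_n=z+\eta/n$ and sum (2.5) over $N\le n<2N$. The triangle inequality yields

$$\|x_N\|+2\|x_{2N}\|\ge\tfrac34\|z\|-2\|\eta\|/N\ge\tfrac12\|z\|.\qquad\square$$

## 3. Main Results

We start with equal signatures. Comparing two discretizations of a monotone evolution by an energy inequality is a classical idea, see [14]. Here there is no small step size, and the individual residuals $f_n,g_n$ are only known to be $O(R/\sqrt n)$. Estimate (2.4) allows us to handle them.

**Theorem 3.1.** *Let $A$ and $B$ be maximal monotone with $F\ne\emptyset$. Assume that $\sigma=\sigma'$, or that $A$ and $B$ are normal cones. Then, for all $t\ge1$,*

$$\big\|x_{\lfloor\kappa t\rfloor}-x'_{\lfloor\kappa't\rfloor}\big\|\le\frac{C\|u-p\|}{\sqrt t}. \tag{3.1}$$

*Proof.* Translate so that $p=0$. Put $n=\lfloor\kappa t\rfloor$ and $m=\lfloor\kappa't\rfloor$, and let

$$Q:=\kappa g_n-\kappa'g'_m,\qquad W:=\kappa Gx_n-\kappa'G'x'_m.$$

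Then $\kappa f_n-\kappa'f'_m=W-Q$ and $\|W\|\le CR/t$. By (2.1), $a_n-b_n=\kappa g_n-k_AGx_n$, and likewise for the other method. Therefore

$$a_n-a'_m=b_n-b'_m+Q+E,\qquad\|E\|\le CR/t.$$

Under either assumption, $\sigma_AA=\sigma'_AA$ and $\sigma_BB=\sigma'_BB$. The monotonicity of these two operators gives

$$\begin{aligned}0&\le\langle W-Q,a_n-a'_m\rangle+\langle Q,b_n-b'_m\rangle\\&=\langle W,b_n-b'_m\rangle+\langle W-Q,Q+E\rangle\\&\le\langle W,b_n-b'_m\rangle+\tfrac14\|W+E\|^2.\end{aligned}$$

Consequently,

$$\langle W,b_n-b'_m\rangle\ge-CR^2/t^2. \tag{3.2}$$

Let $Y$ be the piecewise affine function with $Y(k/\kappa)=kb_k/\kappa$ for $k\ge1$. Since $b_k=x_k-\ell g_k$, between the nodes we have

$$\dot Y(t)=u-nGx_n-\ell\big(g_{n+1}+n(g_{n+1}-g_n)\big)=:u-t\kappa Gx_n+\rho(t).$$

By Lemma 2.4 and $0\le\kappa t-n<1$,

$$\|\dot Y(t)\|\le CR,\qquad\|Y(t)-tb_n\|\le CR,\qquad\int_1^t\|\rho\|\le CR\sqrt t. \tag{3.3}$$

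Define $Y'$ and $\rho'$ in the same way for the other method, and put $Z:=Y-Y'$. Then $\dot Z=-tW+\rho-\rho'$ and $Z=t(b_n-b'_m)+O(R)$. Hence (3.2) implies

$$\langle\dot Z,Z\rangle\le CR^2+\|\rho-\rho'\|\,\|Z\|\quad\text{a.e.}$$

Since $\|Z(1)\|\le CR$, integration shows that $M:=\max_{[1,t]}\|Z\|$ satisfies $M^2\le CR^2t+CR\sqrt t\,M$. Thus $M\le CR\sqrt t$, and $\|b_n-b'_m\|\le CR/\sqrt t$. As $g_n$ and $g'_m$ are $O(R/\sqrt t)$, estimate (3.1) follows. □

For different signatures the paths may separate. We use a stretch of one orbit to obtain an inequality that constrains the other.

**Theorem 3.2.** *Let $A$ and $B$ be maximal monotone with $F\ne\emptyset$, and let $0<s\le1$. If $(x_n)$ has rate $s$, then $(x'_n)$ has the rate $\psi$ given in Table 1.*

*Proof.* The entries $\min\{s,1/2\}$ follow from Theorem 3.1. For the others, take $p=0$ and put $E_N:=\max_{N\le n\le2N}\|x_n\|$. By (1.4) and (2.3),

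$$n^2D(x_n)\le n^2\|x_n\|^2-(n+1)^2\|x_{n+1}\|^2+2R(n+1)\|x_{n+1}\|.$$

Summing this inequality, and also summing (1.4), we get

$$\sum_{n=N}^{2N-1}nD(x_n)\le5NRE_N,\qquad\sum_{n=N}^{2N-1}nGx_n=N(u+x_N-2x_{2N}). \tag{3.4}$$

Let $y:=x'_m$ have the state $(a',f',b',g')$ for $T'$, and write $D':=D'(y)$. Put $\lambda_A:=w_A/w'_A$ and $\lambda_B:=w_B/w'_B$. The monotonicity of $A$ gives

$$\langle f_n,a'\rangle\le\langle f_n,a_n\rangle+\lambda_A\langle f',a'\rangle-\lambda_A\langle f',a_n\rangle. \tag{3.5}$$

We add the corresponding inequality for $B$. By (2.3), replacing $a',b'$ by $y$ on the left, and $a_n,b_n$ by $x_n$ in the last terms, costs at most $C\sqrt{D(x_n)D'}$. Thus

$$\langle Gx_n,y\rangle\le C\big(D(x_n)+D'\big)-\langle h,x_n\rangle,\qquad h:=\lambda_Af'+\lambda_Bg'. \tag{3.6}$$

If $A=\partial\varphi$, the last term of (3.5) can be omitted, because

$$\langle f_n,a'-a_n\rangle/w_A\le\varphi(a')-\varphi(a_n)\le\varphi(a')-\varphi(0)\le\langle f',a'\rangle/w'_A.$$

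For two subdifferentials, (3.6) therefore holds with $h:=0$.

Multiplying (3.6) by $n$, summing, and using (3.4) and $\|y\|\le R$, we obtain a constant $C_1$ such that

$$2\langle u,y\rangle\le C_1\big(RE_N+ND'+NE_N\|h\|\big). \tag{3.7}$$

On the other hand, (1.4), (2.3) and $\|G'y\|\le2R/m$ give

$$(m+1)^2\|x'_{m+1}\|^2\le m^2\|y\|^2+5R^2+2m\langle u,y\rangle-m^2D'.$$

Hence, for $1\le N\le m/(2C_1)$,

$$(m+1)^2\|x'_{m+1}\|^2-m^2\|x'_m\|^2\le5R^2+C_1mRE_N+\Big[C_1mNE_N\|h\|-\tfrac12m^2D'\Big]. \tag{3.8}$$

*Case 1.* The signatures are proportional, or the operators are subdifferentials. Then $h=\lambda_AG'y$ or $h=0$, so the bracket is at most $CmRE_N$. Take $N=\lfloor m/(2C_1)\rfloor$. For large $m$, the right side of (3.8) is at most $Km^{1-s}$, with $K$ independent of $m$.

*Case 2.* In general, $\|h\|\le C\sqrt{D'}$, so the bracket is at most $CN^2E_N^2$. Take $N=\lfloor m^{1/(2-s)}/(2C_1)\rfloor$. For large $m$, the right side of (3.8) is at most $Km^{1-s/(2-s)}$.

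In both cases the bound is $Km^{1-2\psi}$. Summation over $m$ shows that $(x'_m)$ has rate $\psi$. □

We now show that none of these rates can be improved, even by a prescribed factor tending to zero.

**Theorem 3.3.** *Let $\dim H=\infty$. Fix the parameters in (1.5), the order of the two methods, $s\in(0,1]$, and a row of Table 1. Let $\psi$ be the corresponding entry. For every positive sequence $\epsilon_n\to0$, there are operators $A,B$ of the class in that row, with $F\ne\emptyset$, and an anchor $u$, such that $(x_n)$ has rate $s$ and*

$$\|x'_n-p\|\ge\epsilon_nn^{-\psi}\quad\text{for infinitely many }n.$$

*Proof.* It suffices to construct problems of the given class in $\mathbb R^2$ or $\mathbb R^3$, with $0\in F$ and $\|u\|\le1$, such that

$$\|x_n\|\le Cn^{-s}\ \text{ for all }n,\qquad\|x'_m\|\ge cm^{-\psi}\ \text{ for some }m, \tag{3.9}$$

where $m$ can be made arbitrarily large while $C$ and $c$ remain fixed.

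Indeed, choose such problems $(A_j,B_j,u_j)$ with increasing indices $m_j$ satisfying $\epsilon_{m_j}\le c2^{-j}$. Replace $u_j$ by $2^{-j}u_j$ and $A_j$ by $2^{-j}A_j(2^j\,\cdot)$, and similarly for $B_j$. This multiplies the iterates by $2^{-j}$. Take the orthogonal sum of these problems inside $H$, with zero operators on its complement. Since every summand has a zero at the origin, the sums are maximal monotone and their resolvents act coordinatewise. They belong to the same class: for subdifferentials, add the functions after normalizing their minima to zero. The resulting iterates satisfy $\|x_n\|\le Cn^{-s}$ and $\|x'_{m_j}\|\ge\epsilon_{m_j}m_j^{-\psi}$. Finally, $p=0$ by Lemma 2.1.

The following three constructions cover all entries of the table.

*Case 1. Normal cones, arbitrary parameters, $\psi=\min\{s,1/2\}$.*

Put $q:=k_A/\kappa$. This number is $1$ for $T_{\rm alt}$ and less than $1$ for $T_{\rm av}$, so $q\ne q'$. For small $\varepsilon>0$, let $A$ and $B$ be the normal cones of the lines in $\mathbb R^2$ spanned by

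$$d_A=e_1-q\varepsilon e_2,\qquad d_B=e_1+(1-q)\varepsilon e_2.$$

Their normals are $n_A=e_2+q\varepsilon e_1$ and $n_B=e_2-(1-q)\varepsilon e_1$. The maps $G,G'$ are linear, and

$$(1-q)d_A+qd_B=e_1,\qquad d_A-d_B=-\varepsilon e_2,\qquad n_A-n_B=\varepsilon e_1. \tag{3.10}$$

We form two states for $T'$. If $f=(1-q')n_A$ and $g=q'n_B$, then $k'_Bg-k'_Af=O(\varepsilon)e_1$. By (3.10), equation (2.1) has a solution with $a,b=O(\varepsilon)$.

If $f=\varepsilon n_A/\kappa'$ and $g=-\varepsilon n_B/\kappa'$, then $k'_Bg-k'_Af=d_A-d_B+O(\varepsilon^2)e_1$. Now (2.1) has a solution with $a,b=e_1+O(\varepsilon)$.

Lemma 2.3 therefore gives points $\eta'=O(1)$ and $\zeta'=e_1+O(\varepsilon)$ with

$$G'\eta'=e_2-(q'-q)\varepsilon e_1,\qquad G'\zeta'=\varepsilon^2e_1/\kappa'.$$

The same computation for $T$ gives $\eta,\zeta=O(1)$ with $G\eta=e_2$ and $G\zeta=\varepsilon^2e_1/\kappa$. Let $N=\lfloor c_*\varepsilon^{-2}\rfloor$, where $c_*>0$ is a sufficiently small constant.

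If $s\ge1/2$, take $u=e_2$. Lemma 2.5(a) with $\xi(\nu)=\nu\eta$ gives $\|x_n\|\le C/n$. For $z:=(q'-q)\varepsilon\zeta'$, we have $\|z\|\asymp\varepsilon$ and

$$z-u+nG'(z+\eta'/n)=O(\varepsilon^2+n\varepsilon^3).$$

For small $\varepsilon$, Lemma 2.5(b) applies to $T'$ and gives (3.9), with $m=N$ or $m=2N$.

If $s<1/2$, take $u=\varepsilon^{2s}e_1$ and $\xi(\nu)=\nu\kappa\varepsilon^{2s-2}\zeta$. Lemmas 2.4 and 2.5(a) give

$$\|x_n\|\le\varepsilon^{2s}\min\{1,C/(n\varepsilon^2)\}\le Cn^{-s}.$$

For $z:=\varepsilon^{2s}\zeta'$, we have $z-u+nG'z=\varepsilon^{2s}O(\varepsilon+n\varepsilon^2)$. Lemma 2.5(b), with zero in place of $\eta$, again gives (3.9).

*Case 2. Subdifferentials, $\sigma\ne\sigma'$, $\psi=s/2$.*

Assume that $\sigma_A\ne\sigma'_A$. Otherwise, interchange $A$ and $B$ below. This is permissible because (2.1) is symmetric, and $x$ differs from each of $a,b$ by a fixed linear combination of $f$ and $g$.

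In $\mathbb R^3$, let $u=e_1$ and let $B$ be the normal cone of $V=e_3^\perp$. Suppose that $a^*\in Aa$ and that the third coordinates satisfy $a_3=-\sigma_Aa^*_3$. Put

$$f=w_Aa^*,\qquad g=-f_3e_3,\qquad b=a+k_Af-k_Bg.$$

Then $b\in V$, so this is a state. Its point $x$ satisfies

$$Gx=w_AP_Va^*,\qquad x=a+Sa^*, \tag{3.11}$$

where the matrix $S$ depends only on the parameters. The same holds for $T'$, with $\sigma'_A$ and $w'_A$.

Fix $j$ strictly between $1$ and $\sigma_A/\sigma'_A$, and set

$$d=\sigma_A-j\sigma'_A,\qquad c_0=(j-1)d>0,\qquad K=d^2/c_0.$$

For a large integer $N$, define positive numbers by

$$\delta=N^{-s},\quad\varepsilon^2=\frac{\delta}{2Nw'_A(K+j\sigma_A)},\quad y^2=\frac{c_0w'_AN\varepsilon^2}{2},\quad\nu_0=\frac{(K+\sigma_A)\varepsilon^2}{\delta}.$$

Then $\varepsilon=O(\delta)$, $y\asymp\sqrt\delta$ and $\nu_0\asymp1/N$. For $\nu\in[1/(2N),1/N]$, put

$$\begin{aligned}\hat a&=(\delta,0,\sigma_A\varepsilon),&\hat a^*&=(\nu_0,0,-\varepsilon),\\ \tilde a&=(\delta,y,j\sigma'_A\varepsilon),&\tilde a^*_\nu&=(\nu/w'_A,\,-\nu y/w'_A,\,-j\varepsilon).\end{aligned}$$

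Define

$$\varphi_0(x)=\frac{\langle\hat a^*,x\rangle^2}{2K\varepsilon^2},\qquad h_\nu(x)=\varphi_0(\tilde a)+\langle\tilde a^*_\nu,x-\tilde a\rangle.$$

Let $\varphi=\max\{\varphi_0,\max_\nu h_\nu\}$ on the half-space $\langle x,e_1\rangle\le\delta$, let $\varphi=+\infty$ elsewhere, and take $A=\partial\varphi$. All the functions in the maximum agree at $\tilde a$, so $\tilde a^*_\nu\in A\tilde a$.

We claim that $\varphi=\varphi_0$ on the segment $[0,\hat a]$. We have $\langle\hat a^*,\hat a\rangle=K\varepsilon^2$ and $\langle\hat a^*,\tilde a\rangle=(K+d)\varepsilon^2$. Hence

$$h_\nu(\hat a)=\Big(\frac K2+d+\frac{c_0}2-jd\Big)\varepsilon^2+\frac{\nu y^2}{w'_A}\le\frac{K\varepsilon^2}2,\qquad\langle\tilde a^*_\nu,\hat a\rangle=\frac{\nu\delta}{w'_A}-j\sigma_A\varepsilon^2\ge K\varepsilon^2.$$

For $0\le\lambda\le1$, it follows that

$$h_\nu(\lambda\hat a)\le(\lambda-\tfrac12)K\varepsilon^2\le\tfrac12\lambda^2K\varepsilon^2=\varphi_0(\lambda\hat a),$$

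as claimed. Therefore

$$\lambda\hat a^*\in A(\lambda\hat a)\quad(0\le\lambda\le1),\qquad\hat a^*+\rho e_1\in A\hat a\quad(\rho\ge0). \tag{3.12}$$

In particular, $0\in F$.

By (3.11), the pairs (3.12) give a path $\xi$ with two affine pieces and $G\xi(\nu)=\nu u$. It is linear for $\nu\le w_A\nu_0$, its second piece has intercept $O(\delta)$, and $\xi(1)=O(1)$. Lemma 2.5(a) yields

$$\|x_n\|\le C\big(1+N^{-s}\min\{n,N\}\big)/n\le Cn^{-s}.$$

Applying (3.11) for $T'$ to the pairs $(\tilde a,\tilde a^*_\nu)$, we find $z=ye_2+O(\delta)$ and $\eta=O(1)$ with

$$G'(z+\nu\eta)=\nu(u-ye_2)\quad\text{for }1/(2N)\le\nu\le1/N.$$

Since $\delta/y\to0$ and $Ny\to\infty$, Lemma 2.5(b) applies for large $N$. It gives (3.9), because $y\asymp N^{-s/2}$.

*Case 3. Maximal monotone operators, nonproportional signatures, $\psi=s/(4-2s)$.*

We use two skew operators whose effects cancel to first order in $T'$ but not in $T$. Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$, equipped with the real inner product, and let $u=(1,0)$. By assumption, $d:=w_Aw'_B-w_Bw'_A\ne0$.

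For small $\omega>0$, let $A_0$ and $B$ vanish on $\mathbb R$ and act on $\mathbb C$ as multiplication by $i\omega w'_B/d$ and $-i\omega w'_A/d$, respectively. On $\mathbb C$ we have

$$w_AA_0+w_BB=i\omega,\qquad w'_AA_0+w'_BB=0.$$

We will construct a monotone set $\Sigma$ containing $(0,0)$. Since $A_0$ is skew, $\{(a,A_0a+v):(a,v)\in\Sigma\}$ is then monotone, and we let $A$ be any maximal monotone extension of it.

Each $(a,v)\in\Sigma$ determines a state by

$$f=w_A(A_0a+v),\qquad b=(I+k_Bw_BB)^{-1}(a+k_Af),\qquad g=w_BBb.$$

On the factor $\mathbb R$, its point satisfies $x=a+k_Aw_Av$ and $Gx=w_Av$. On the factor $\mathbb C$, the point $x$ is linear in $(a,v)$ with bounded coefficients, and

$$Gx=\Lambda a+Mv,\qquad\Lambda=i\omega+O(\omega^2),\quad M=w_A+O(\omega). \tag{3.13}$$

The same holds for $T'$, with $\Lambda'=O(\omega^2)$ and $M'=w'_A+O(\omega)$.

We fix a small $c_*>0$, and then a small $\omega_0>0$, as required below. For a large integer $N$, define $\delta\in(0,1)$ and $\omega\le\omega_0$ by

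$$\omega=\omega_0\delta^{(1-s)/s},\qquad N\omega^2\delta=c_*. \tag{3.14}$$

Thus $\delta\asymp N^{-s/(2-s)}$.

The first part of $\Sigma$ is a path in $\mathbb C\times\mathbb C$. Write each $\nu\ge0$ as $\nu=\omega\delta(\chi+\lambda+\rho)$, where $\chi,\lambda\in[0,1]$ and $\rho\ge0$ increase one after another: $\lambda>0$ requires $\chi=1$, and $\rho>0$ requires $\lambda=1$. Set

$$a(\nu)=\delta(\chi z_0+2\lambda),\qquad v(\nu)=\frac{\omega\delta}{w_A}(\lambda z_1+\rho z_2),$$

where

$$z_0=\frac\omega\Lambda=-i+O(\omega),\qquad z_2=\frac{w_A}M=1+O(\omega),\qquad z_1=z_2\Big(1-\frac{2\Lambda}\omega\Big)=1-2i+O(\omega).$$

Then $\Lambda a(\nu)+Mv(\nu)=\nu$ exactly.

To see that this path is monotone, consider nonnegative increments $\Delta\chi,\Delta\lambda,\Delta\rho$ along it. We need

$$\langle\Delta\lambda\,z_1+\Delta\rho\,z_2,\ \Delta\chi\,z_0+2\Delta\lambda\rangle\ge0.$$

Up to $O(\omega)$, the products $\langle z_1,z_0\rangle$, $\langle z_1,1\rangle$, $\langle z_2,1\rangle$ and $\langle z_2,z_0\rangle$ equal $2,1,1$ and $0$. Only the term containing $\Delta\rho\Delta\chi$ can be negative. If it is nonzero, then $\Delta\lambda=1$, and it is dominated by $2\Delta\rho\langle z_2,1\rangle$.

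For the second part of $\Sigma$, let $y=\sqrt\delta/2$ and take the pairs

$$\tilde a=(\delta,y),\qquad\tilde v_\nu=\Big(\frac{\nu-\Lambda'\delta}{M'},\ -\frac{\nu y}{w'_A}\Big),\qquad\frac1{2N}\le\nu\le\frac1N.$$

They share their first entry, so they are monotonically related to one another. Moreover,

$$\tilde v_\nu=\frac{\nu}{w'_A}\big(1+O(\omega+c_*),\,-y\big),$$

with an implicit constant independent of $c_*$ and $\omega_0$.

Let $(a,v)$ be a point of the first path, with coordinates $\chi,\lambda,\rho$. If $\lambda=0$, then $v=0$. Otherwise $\chi=1$ and $\langle z_1,z_0+2\lambda-1\rangle\ge1/2$. When $\rho>0$, we also use $\langle z_2,z_0+1\rangle>0$. In all cases,

$$\langle v,a-\tilde a\rangle\ge\frac{\lambda\omega\delta^2}{2w_A}.$$

For small $c_*$ and $\omega_0$, we also have

$$\langle\tilde v_\nu,\tilde a-a\rangle=\frac{\nu\delta}{w'_A}\Big(\frac34-2\lambda+O(\omega+c_*)\Big)\ge-\frac{2\lambda\delta}{Nw'_A}.$$

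The sum of these two quantities is $\langle v-\tilde v_\nu,a-\tilde a\rangle$. It is nonnegative as soon as $N\omega\delta=c_*/\omega\ge4w_A/w'_A$, which holds for small $\omega_0$. Hence $\Sigma$ is monotone.

By (3.13), the first part of $\Sigma$ gives a path $\xi$ with three affine pieces and $G\xi(\nu)=\nu u$. It is linear for $\nu\le1/t_0:=\omega\delta$, its other intercepts are $O(\delta)$, and $\xi(1)=O(1)$. By (3.14), $\delta=(\omega_0t_0)^{-s}$. Lemma 2.5(a) therefore gives

$$\|x_n\|\le C\big(1+t_0^{-s}\min\{n,t_0\}\big)/n\le Cn^{-s}.$$

The second part gives $z=(0,y)+O(\delta)$ and $\eta=O(1)$ with

$$G'(z+\nu\eta)=\nu\big(u-(0,y)\big)\quad\text{for }1/(2N)\le\nu\le1/N.$$

As in Case 2, Lemma 2.5(b) applies for large $N$. Since $y\asymp N^{-s/(4-2s)}$, we obtain (3.9). The theorem is proved. □

We return to the question of cost. When the parameters are matched and the problem is slow, the gain from alternating is an explicit constant factor.

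**Corollary 3.4.** *Let $\theta=1$ and $\kappa_{\rm av}=1/c_1+1/c_2\ge4$. Assume that $A,B$ are normal cones, or that $\beta=r(c_1+c_2)/c_2$ and $\mu=r(c_1+c_2)/c_1$. Then*

$$\big\|x^{\rm alt}_n-x^{\rm av}_{\lfloor\kappa_{\rm av}n\rfloor}\big\|\le C\|u-p\|/\sqrt n.$$

*If, in addition, $\sqrt n\,\|x^{\rm alt}_n-p\|\to\infty$, then the ratio of the distances of these two points to $p$ tends to $1$.*

This is Theorem 3.1 with $t=n$. In particular, for any two intersecting closed convex sets, $n$ anchored sweeps of alternating projections and $4n$ anchored steps with the mean of the two projections agree up to $C\|u-p\|/\sqrt n$, with an absolute constant $C$. Theorem 3.3 with $s=1$ shows that the order $n^{-1/2}$ cannot be improved.

If the same resolvents are used in both methods, there is no such constant factor in general. Taking $\epsilon_n=1/\log(n+1)$ in Theorem 3.3 gives the following.

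**Corollary 3.5.** *Let $\dim H=\infty$, $\theta=1$, $\beta=\mu=r$ and $0<s\le1$. There are subdifferentials with a common zero, and an anchor, for which the averaged method has rate $s$ while the alternating method has no rate greater than $s/2$. If $c_1\ne c_2$, there is a maximal monotone example with $s/(4-2s)$ in place of $s/2$. Both statements also hold with the methods interchanged.*

**Remark 3.6.** For equal signatures, the ratio $\kappa'/\kappa$ in Theorem 3.1 cannot be replaced by another constant. Take $H=\mathbb R$, $A=\varepsilon I$, $B=0$ and $u=1$. Then $T=1-w_A\varepsilon+O(\varepsilon^2)$, and

$$x_n=\frac{1-T^n}{n(1-T)}\longrightarrow\frac{1-e^{-w_A\tau}}{w_A\tau}\quad\text{as }\varepsilon\to0,\ n\varepsilon\to\tau>0.$$

The limit is strictly decreasing in $w_A\tau$. The ratio of the indices must therefore be $w_A/w'_A=\kappa'/\kappa$.
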